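\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\begin{document}

\title{\bf Attainable sharp oracle inequalities\\ in Gaussian linear ill-posed problems}
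\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sharp oracle inequality bounds the risk of an estimator by the error of the best approximation in a
dictionary plus a remainder. We ask which remainders can be achieved, by any method, in a linear inverse
problem with an injective operator, Gaussian white noise and mean squared error.

For every remainder that does not decrease along rays, we attach a number $V_l$ to each dyadic band of the
spectrum of the operator. It is defined by an explicit double sum over finite configurations of points.
The smallest attainable multiple of the remainder lies between $\sup_l V_l$ and
$3000\,(\sum_l V_l^{1/3})^3$, and the exponent $1/3$ cannot be improved. No compatibility or source condition
is imposed. The bounds match up to a constant when the $V_l$ decay geometrically away from their maximum.
In particular, they determine the minimax regret of every star-shaped class in Gaussian regression up to a
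universal constant.

We give two applications. In finite dimension, an estimator computed by convex programming attains the minimax
regret of any finite dictionary, up to a polylogarithmic change of the noise level and a small additive term.
For dictionaries with a source condition of order $\alpha\in(1/2,1)$, we find the worst-case rates of convex
aggregation and, under a restricted eigenvalue condition, of sparse aggregation. Both grow as a power of the
dictionary size.

\vspace{2mm}
\noindent{\bf AMS Subject Classification}: Primary: 62G05. Secondary: 62C20, 65J20.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\calH_1$ and $\calH_2$ be separable real Hilbert spaces and let $Q:\calH_1\to\calH_2$ be a known bounded
injective linear operator. An unknown $f\in\calH_1$ has to be recovered from
\begin{equation}\label{model}
y=Qf+\sqrt{\eps}\,\eta ,
\end{equation}
where $\eta$ is Gaussian white noise and $\eps>0$ is known. The case $\calH_2=\RR^n$ covers discrete
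observations with Gaussian errors.

Classical solutions of \eqref{model} expand $f$ in a basis adapted to $Q$, such as the singular
functions \cite{cgpt} or wavelets \cite{donoho}. Pensky \cite{pensky} proposed to use an overcomplete dictionary
$\ph_1,\dots,\ph_p$ that is adapted to $f$ instead. She solves the equations $Q^*\psi_j=\ph_j$, estimates
$\lan f,\ph_j\ran$ by $\lan y,\psi_j\ran$ and applies the Lasso with weights $\nu_j=\|\psi_j\|$. The resulting
oracle inequalities have leading constant one and hold with high probability. The remainder is of order
$\sqrt{\eps\log p}\,\sum_j\nu_j|t_j|$ for an approximation $\sum_jt_j\ph_j$. Under a compatibility condition,
it is of order $\eps\log p\,\sum_{j\in J}\nu_j^2$ for an approximation supported on $J$. Abramovich,
De~Canditiis and Pensky \cite{adp} obtained the second remainder by $Q$-aggregation under a sparse eigenvalue
condition, also in expectation. Dalalyan and Salmon \cite{ds} proved sharp oracle inequalities for families of
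affine estimators.

These are upper bounds for particular procedures. They leave open how much a given dictionary really costs
under a given operator. To pose the question, fix a function $\pen:\calH_1\to[0,\infty]$ and ask for which $t$
there is an estimator $\hat f$ with
\begin{equation}\label{oracle}
\EE_f\|\hat f-f\|^2\ \le\ \inf_{g\in\calH_1}\big\{\|f-g\|^2+t\,\pen(g)\big\}\qquad\text{for all } f\in\calH_1 .
\end{equation}
If $\pen$ equals $1$ on a class $F$ and $\infty$ elsewhere, the smallest such $t$ is the minimax regret of $F$.

To our knowledge, no general answer has been published even for $Q=I$. The optimal rates of aggregation
\cite{tsybakov,rt} refer to the worst dictionary of a given size. Local entropy determines the minimax risk
over a bounded convex class when $Q=I$ \cite{neykov}, and polyhedral estimates are nearly minimax over certain
convex classes for general $Q$ \cite{jn}. Both results assume that $f$ belongs to the class, and the regret can
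be much larger than that risk (see \cite{rst} for random design). A geometric description of the regret is
available for sequential prediction of a Gaussian vector \cite{mourtada}, but it concerns the logarithmic loss.

The objective of this paper is to answer the question for general $Q$. Split the spectrum of $Q^*Q$ into
dyadic bands. Inside one band the problem is well-posed, but a dictionary function may spread over all bands
and tie them together. We show that, nevertheless, the bands can be examined one at a time. We also show that
the difficulty of a single band is measured, up to a universal constant, by a number $V_l$ that involves only
pairwise scalar products in finite configurations of points. Provided that $\pen$ does not decrease along rays,
the smallest $t$ in \eqref{oracle} lies between
\[
\sup_l V_l\qquad\text{and}\qquad 3000\,\Big(\sum_l V_l^{1/3}\Big)^3 .
\]
Both bounds are free of the dimension. They match up to a constant in regression, and whenever the $V_l$ decay
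geometrically away from their maximum. For a matrix $Q$, their ratio is at most cubic in the logarithm of the
condition number, and we prove that this gap cannot be closed in terms of the $V_l$ alone.

The lower bound is a weighted form of the second moment method of signal detection \cite{is}. Our main point is
the converse: in a single band, this method detects every obstruction to \eqref{oracle} up to a constant, and
obstructions in different bands combine in a controlled way. The proof compares two independent draws from a
prior after division by the likelihood, a device related to the planting argument of \cite{mnsz}. It then follows
the posterior mean while the data are revealed continuously, as in stochastic localization \cite{eldan}, and uses
the identity of Guo, Shamai and Verd\'u \cite{gsv}.

Section~\ref{sec:not} fixes the notations. Section~\ref{sec:main} states the criterion, and
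Section~\ref{sec:exp} shows that its exponent is optimal. Section~\ref{sec:comp} turns the argument into an
algorithm for finite dictionaries. Section~\ref{sec:appl} finds optimal rates for dictionaries whose inverse
images need not exist. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:proofs}
contains the proofs.

\section{Notations}
\label{sec:not}

\begin{itemize}
\item All Hilbert norms are written $\|\cdot\|$, and $\|A\|_F$ is the Frobenius norm of a matrix.
Inequalities between symmetric matrices refer to the positive semidefinite order.

\item For $l\in\ZZ$, the \emph{band} $\calB_l$ is the spectral subspace of $Q^*Q$ for the interval
$(2^{-l-2},2^{-l-1}]$, and $P_l$ is the orthogonal projection onto it. Since $Q$ is injective, $\sum_lP_l=I$.
We put $\sig_l^2=2^l\eps$, so that
\begin{equation}\label{band}
\frac{\|h\|^2}{4\sig_l^2}\le\frac{\|Qh\|^2}{\eps}\le\frac{\|h\|^2}{2\sig_l^2},\qquad h\in\calB_l .
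\end{equation}

\item The minimax regret of a nonempty class $F\subset\calH_1$ is
\[
\Reg(F,\eps)=\inf_{\hat f}\ \sup_{f\in\calH_1}\Big\{\EE_f\|\hat f-f\|^2-\inf_{g\in F}\|f-g\|^2\Big\}.
\]
Estimators may take values outside $F$. The class is \emph{star-shaped} if $\theta F\subset F$ for all
$\theta\in[0,1]$.

\item A random element is \emph{finite} if it takes finitely many values. A prime denotes an independent copy.
The letters $C$ and $c$ stand for positive absolute constants.
\end{itemize}

\section{Oracle inequalities for a general linear inverse problem}
\label{sec:main}

Let $\calT$ be the infimum of those $t>0$ for which some estimator satisfies \eqref{oracle}, with
$\inf\emptyset=\infty$. Let $\calT_l$ be the same quantity for a statistician who is told $f-P_lf$. Formally,
$\calT_l$ is the infimum of those $t$ for which, for each $f_0\in\calH_1$, some estimator satisfies the
inequality in \eqref{oracle} for all $f\in f_0+\calB_l$. Clearly, $\calT_l\le\calT$. We need one assumption.

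\medskip
\noindent{\bf (A)}\ \ $\pen(0)<\infty$, and $\pen(\theta g)\le\pen(g)$ for all $g\in\calH_1$ and $\theta\in[0,1]$.
\medskip

\noindent
It holds for the regret of a star-shaped class. It also holds, for any dictionary and any weights
$w_j\ge0$, for the remainders
\[
w_0+\inf\Big\{\sum_jw_j|t_j|:\ g=\sum_jt_j\ph_j\Big\}\quad\text{and}\quad
w_0+\inf\Big\{\sum_{j\in J}w_j:\ g\in\operatorname{Span}(\ph_j,\ j\in J)\Big\},
\]
which have the form used in \cite{pensky,adp}.

Consider a centre $f_0\in\calH_1$, perturbations $h_1,\dots,h_N\in\calB_l$, and approximations
$g_1,\dots,g_N$ with $\pen(g_i)<\infty$. Repetitions are allowed. If the true function is $f_0+h_i$, the bound
\eqref{oracle} asks the estimator to improve on the guess $f_0$ by at least
\[
\Delta_i=\|h_i\|^2-\|f_0+h_i-g_i\|^2-t\,\pen(g_i).
\]
Define $V_l$ as the infimum of those $t>0$ for which
\begin{equation}\label{energy}
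\frac1{N^2}\sum_{i,k=1}^N\exp\bigg\{\frac1{\sig_l^2}\Big(\lan h_i,h_k\ran-\frac{\Delta_i+\Delta_k}{8}\Big)\bigg\}\ \ge\ 1
\end{equation}
for all $N$ and all such configurations.

\begin{theorem}\label{th:main}
Let $Q$ be bounded and injective, and let Assumption {\bf A} hold. Then $V_l\le\calT_l\le3000\,V_l$ for every
$l$, and
\begin{equation}\label{main}
\sup_{l\in\ZZ}V_l\ \le\ \calT\ \le\ 3000\,\Big(\sum_{l\in\ZZ}V_l^{1/3}\Big)^3 .
\end{equation}
\end{theorem}

For the regret of a class, $t$ factors out of \eqref{energy}, and we obtain a closed formula.

\begin{corollary}\label{cor:reg}
Let $F$ be star-shaped. Then \eqref{main} holds with $\calT=\Reg(F,\eps)$ and
\[
V_l=-4\sig_l^2\,\inf\ \log\bigg[\frac1{N^2}\sum_{i,k=1}^N
\exp\bigg\{\frac{8\lan h_i,h_k\ran-\Lambda(h_i)-\Lambda(h_k)}{8\sig_l^2}\bigg\}\bigg].
\]
Here $\Lambda(h)=\|h\|^2-\inf_{g\in F}\|f_0+h-g\|^2$, and the infimum in front of the logarithm is over
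$f_0\in\calH_1$, $N\ge1$ and $h_1,\dots,h_N\in\calB_l$. If only $L$ bands are nonzero, then
\[
\max_lV_l\le\Reg(F,\eps)\le3000\,L^3\max_lV_l .
\]
In particular, $V_{-1}\le\Reg(F,\eps)\le3000\,V_{-1}$ when $Q=I$.
\end{corollary}

\begin{remark}{\bf (The role of the dictionary)}
{\rm The perturbations in \eqref{energy} lie in one band, but the approximations $g_i$ need not. Indeed,
\[
\Delta_i=2\lan h_i,P_l(g_i-f_0)\ran-\|g_i-f_0\|^2-t\pen(g_i).
\]
A band is therefore difficult when approximations that are close to each other in $\calH_1$ differ appreciably
inside that band. In \cite{pensky}, this effect is bounded by combining the norms $\nu_j$ with a compatibility
constant. Condition \eqref{energy} measures it directly.}
\end{remark}

\section{Discussion of the exponent}
\label{sec:exp}

Since the loss is a sum over bands, one might expect $\sum_lV_l$ on the right-hand side of \eqref{main}.
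This is false, even if the oracle uses a single function from a dictionary whose Gram matrix is bounded below
by the identity.

\begin{theorem}\label{th:sharp}
For every $L\ge1$ there are a diagonal matrix $Q$ with $L+1$ nonzero bands and a finite union $F$ of lines
through the origin such that, for $\eps=1$,
\[
\max_lV_l\le C\qquad\text{and}\qquad\Reg(F,1)\ge L^3/32 .
\]
Consequently, no bound $\calT\le C_a(\sum_lV_l^a)^{1/a}$ with $a>1/3$ holds in general.
\end{theorem}

\section{Computation for a finite dictionary}
\label{sec:comp}

The estimator in Theorem~\ref{th:main} comes from a minimax argument. For a finite class
$F=\{g_1,\dots,g_p\}\subset\RR^n$, the same idea gives an algorithm. Like $L_2$-boosting \cite{by}, it makes
repeated small corrections of a current guess.

Let $Q$ have $L$ nonzero bands, and let $T$ and $M$ be parameters. Draw independent white noises
$\eta_0,\dots,\eta_{2T}$ with average $\bar\eta$. Then $y+\sqrt{(2T+1)\eps}\,(\eta_i-\bar\eta)$ are independent
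observations of $Qf$ with noise level $(2T+1)\eps$. Applying $(Q^*Q)^{-1}Q^*$ to them gives $2T+1$ independent
unbiased estimators of $f$. Take the first one as the initial guess $f_0$, and perform $T$ rounds. Each round
uses two new estimators $\tilde f$ and $\tilde f'$ and does the following in every nonzero band.

\begin{enumerate}
\item Put $\omega_l^2=M\sig_l^2$ and
\[
z=\frac{LP_l(\tilde f-f_0)}{\omega_l},\qquad z'=\frac{LP_l(\tilde f'-f_0)}{\omega_l},\qquad
v_j=\frac{g_j-f_0}{\omega_l}.
\]

\item Maximize
\begin{equation}\label{sdp}
\sum_{j=1}^p\big(2\lan b_j,v_j\ran-w_j\|v_j\|^2\big)-4\|b\|^2-4\|A\|_F^2,\qquad b=\sum_jb_j,\quad A=\sum_jA_j,
\end{equation}
over numbers $w_j$, vectors $b_j\in\calB_l$ and symmetric matrices $A_j$ on $\calB_l$, subject to
\[
\begin{pmatrix}w_j&b_j^T\\ b_j&A_j\end{pmatrix}\ge0,\qquad\Tr A_j\le w_j,\qquad\sum_jw_j=1 .
\]
Let $\rho_l$ be the positive part of the optimal value. For the optimal $b$ and $A$, put
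$q(x)=2\lan b,x\ran+2\lan x,Ax\ran-\|b\|^2-\|A\|_F^2$.

\item Form the convex sets $D_j=\{x\in\calB_l:\ 2\lan x,v_j\ran-\|v_j\|^2>\rho_l+4q(x)\}$. Let $U$ consist of the
unit vectors in the directions of the nonzero $P_lv_j$ and of the minimum norm points of the closures of the
nonempty $D_j$. Thus $|U|\le2p$.

\item Let $\hat e$ maximize $\lan z,e\ran$ over $e\in U$, and let $\hat\mu$ be the maximum ($-\infty$ if $U$ is
empty). Set $\hat x_l=\hat\mu\hat e$ if $\hat\mu\ge1/2$, and $\hat x_l=(b+2Az')/4$ otherwise.
\end{enumerate}

\noindent
The round ends by replacing $f_0$ with $f_0+L^{-1}\sum_l\omega_l\hat x_l$. The estimator $\hat f$ is the last
guess. Its computation takes $TL$ semidefinite programs and at most $pTL$ convex quadratic programs, each of
size polynomial in $n$ and $p$.

\begin{theorem}\label{th:alg}
Let $F$ be any set of $p\ge2$ points of $\RR^n$, and let $Q$ be any injective matrix with $L$ nonzero bands. For
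$\gamma\in(0,1/2]$, take $T=\lceil C_1L\log(pL/\gamma)\rceil$ and $M=C_2L^3\log^2(pL/\gamma)$, where $C_1$ and
$C_2$ are suitable absolute constants. Then, for all $f\in\RR^n$,
\[
\EE_f\|\hat f-f\|^2\le\min_j\|f-g_j\|^2+\Reg(F,M\eps)+\gamma\,\eps\Tr(Q^*Q)^{-1}.
\]
\end{theorem}

The benchmark is the regret of the given pair $(F,Q)$, which the algorithm does not need to know. The last term
can be made small at a logarithmic cost in $T$ and $M$.

\section{Applications of the theoretical results}
\label{sec:appl}

We now evaluate the criterion for dictionaries that are too rough to be inverted. Let $\|\ph_j\|=1$,
$j=1,\dots,p$, and consider the following conditions.

\medskip
\noindent{\bf (A1)}\ \ $\ph_j=(Q^*Q)^{\alpha/2}w_j$ with $\|w_j\|\le\nu$, $j=1,\dots,p$.

\medskip
\noindent{\bf (A2)}\ \ For some $\kappa\in(0,1]$, one has $\|\sum_jt_j\ph_j\|^2\ge\kappa^2\sum_jt_j^2$ whenever at
most $2s$ of the $t_j$ are nonzero.
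\medskip

\noindent
For $\alpha=1$, Assumption {\bf A1} says that the inverse images $\psi_j$ exist and $\nu_j\le\nu$. This is
Assumption A0 of \cite{pensky}. Let $F_{\rm conv}=\{\sum_jt_j\ph_j:\sum_j|t_j|\le1\}$, and let $F_s$ be the set
of linear combinations of at most $s$ dictionary functions, $1\le s\le p$.

\begin{theorem}\label{th:rates}
Let $1/2<\alpha<1$ and $\bar\eps=\eps\nu^{2/\alpha}$. Under Assumption {\bf A1},
\begin{equation}\label{slow}
\Reg(F_{\rm conv},\eps)\le C_\alpha\ \bar\eps^{\frac{\alpha}{1+\alpha}}\ p^{\frac{1-\alpha}{1+\alpha}} .
\end{equation}
Under Assumptions {\bf A1} and {\bf A2},
\begin{equation}\label{fast}
\Reg(F_s,\eps)\le C_{\alpha,\kappa}\ \bar\eps\,s\ p^{\frac{1-\alpha}{\alpha}} .
\end{equation}
Conversely, if $p\ge16$ and $\bar\eps\le1$, some operator and dictionary satisfy {\bf A1} and the reverse of
\eqref{slow} with an absolute constant $c$. If $p\ge64s$, some operator and dictionary satisfy {\bf A1},
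{\bf A2} with $\kappa^2=1/2$, and the reverse of \eqref{fast} with an absolute constant $c$.
\end{theorem}

As $\alpha\to1$, these rates approach the slow and the fast rates of \cite{pensky}, with a small power of $p$ in
place of the logarithmic factor. Thus, in the scale {\bf A1} and in the worst case, exact inverse images are what
makes a large dictionary cheap: for $\alpha\in(1/2,1)$, no estimator has a remainder that is logarithmic in $p$.

\section{Discussion}
\label{sec:disc}

Theorem~\ref{th:main} reduces sharp oracle inequalities for an ill-posed problem to inequalities for its
well-posed spectral pieces, and reduces the latter to the double sum \eqref{energy}. In particular, since
$V_l\le\calT_l$, any bounds for the well-posed pieces can be inserted into \eqref{main}.

The results have limits. When many bands are comparably difficult, \eqref{main} does not determine $\calT$ up to
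a constant. Efficient computation is established only for finite classes, and not for sparse or convex
combinations. Finally, all statements concern expected squared error and Gaussian noise of known level. We make
no claim about bounds in probability or about the mixture model of \cite{pensky}.

\section{Proofs}
\label{sec:proofs}

For a finite random vector $X$, let $\xi$ be an independent standard Gaussian vector in a finite-dimensional space
that contains the values of $X$. Put
\[
K(X)=\mathrm{KL}\big(\mathrm{law}(X+\xi)\,\big\|\,\mathrm{law}(\xi)\big),\qquad
G_X(u)=\EE\big\|\EE[X\mid\sqrt u\,X+\xi]\big\|^2 .
\]
Neither quantity depends on the choice of the space. The function $G_X$ is nondecreasing, and
$G_{\theta X}(u)=\theta^2G_X(\theta^2u)$. By \cite{gsv}, the mutual information between $X$ and $\sqrt uX+\xi$ is
$\frac12\int_0^u(\EE\|X\|^2-G_X(v))\,dv$. It also equals $\frac u2\EE\|X\|^2-K(\sqrt uX)$. Therefore
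$K(\sqrt uX)=\frac12\int_0^uG_X(v)\,dv$, and
\begin{equation}\label{immse}
\frac u4\,G_X(u/2)\le K(\sqrt u\,X)\le\frac u2\,G_X(u).
\end{equation}
We also use the entropy inequality
\begin{equation}\label{dv}
\EE\,\phi(X+\xi)\le K(X)+\log\EE\, e^{\phi(\xi)} .
\end{equation}
Below, a random approximation $g$ always satisfies $\pen(g)<\infty$, and the noise is independent of $(f,g)$.
The first lemma is a standard minimax statement.

\begin{lemma}\label{lem:minimax}
Let $\Theta\subset\calH_1$ be nonempty and $\pen\not\equiv\infty$. Some estimator satisfies the inequality in
\eqref{oracle} for all $f\in\Theta$ if and only if every finite random pair $(f,g)$ with $f\in\Theta$ satisfies
\begin{equation}\label{bayes}
\EE\big\|f-\EE[f\mid y]\big\|^2\le\EE\|f-g\|^2+t\,\EE\pen(g).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem:minimax}}
Necessity is clear. For the converse, let $D(f)$ be the right-hand side of \eqref{oracle} and fix $f_*\in\Theta$.
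The laws $\mathbb P_f$ of $y$ are mutually absolutely continuous. By Fatou's lemma, the convex sets
\[
E(f,\delta)=\big\{\hat f\in L^2(\mathbb P_{f_*};\calH_1):\ \EE_f\|\hat f-f\|^2\le D(f)+\delta\big\},
\qquad f\in\Theta,\ \delta>0,
\]
are closed, hence weakly closed. The sets $E(f_*,\delta)$ are bounded, hence weakly compact.

Let $\Theta_0\subset\Theta$ be finite. The vectors that dominate the risks on $\Theta_0$ of a bounded estimator
form a convex set. By \eqref{bayes}, the Bayes risk of each prior on $\Theta_0$ is at most the prior mean of $D$.
The separation theorem then shows that $\bigcap_{f\in\Theta_0}E(f,\delta)$ is nonempty. By compactness, all the
sets $E(f,\delta)$ have a common point. \hfill$\Box$

\medskip
The next lemma shows that a suitably weighted second moment determines $K$, up to doubling the signal.

\begin{lemma}\label{lem:two}
{\rm (a)} For every finite random pair $(X,a)$ with $a$ real,
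\[
K(X)\le2\,\EE a+\log\EE\exp\{\lan X,X'\ran-a-a'\}.
\]
{\rm (b)} For every finite $X$ there is a function $a=a(X)$ such that
\[
2\,\EE a\le K(2X)\qquad\text{and}\qquad\EE\exp\{\lan X,X'\ran-a-a'\}\le1 .
\]
\end{lemma}

\pf{Lemma \ref{lem:two}}
Let $R_x(z)=\exp\{\lan x,z\ran-\|x\|^2/2\}$ and $R(z)=\EE R_X(z)$. Note that
$R_xR_{x'}=e^{\lan x,x'\ran}R_{x+x'}$ and $K(X)=\EE\log R(X+\xi)$.

(a) Put $\tilde R(z)=\EE[e^{-a}R_X(z)]$. Then $\tilde R(z)/R(z)=\EE[e^{-a}\mid X+\xi=z]$. Jensen's inequality and
\eqref{dv} give
\[
2K(X)-2\,\EE a\le2\,\EE\log\tilde R(X+\xi)\le K(X)+\log\EE\tilde R(\xi)^2 .
\]
It remains to note that $\EE\tilde R(\xi)^2=\EE\exp\{\lan X,X'\ran-a-a'\}$.

(b) The function $\ell=\log R$ is convex and Lipschitz. Put $a(x)=\frac12\EE\,\ell(2x+\xi)$. Since
$\EE R(\xi)=1$, inequality \eqref{dv} for $2X$ gives $2\,\EE a\le K(2X)$. By convexity,
$\EE\,\ell(x+x'+\xi)\le a(x)+a(x')$. Hence, by Jensen's inequality in $\xi$,
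\[
1=\EE\big[R(\xi)^2e^{-\ell(\xi)}\big]
=\EE\big[e^{\lan X,X'\ran}e^{-\ell(X+X'+\xi)}\big]\ge\EE\exp\{\lan X,X'\ran-a(X)-a(X')\}.
\]
\hfill$\Box$

\medskip
We now combine the bands. Say that band $l$ has \emph{property} $(t_l,B)$ if
\begin{equation}\label{star}
\EE\big[2\lan h,g-f_0\ran-\|g-f_0\|^2\big]\le t_l\,\EE\pen(g)+B\,G_h(4/\sig_l^2)
\end{equation}
for all $f_0\in\calH_1$ and all finite $(h,g)$ with $h\in\calB_l$ and $\EE h=0$. To verify it, we shall use the
following consequence of \eqref{immse}:
\begin{equation}\label{KG}
\sig_l^2K(h/\sig_l)\le\sig_l^2K(2h/\sig_l)\le2\,G_h(4/\sig_l^2).
\end{equation}

\begin{lemma}\label{lem:transfer}
Let Assumption {\bf A} hold, $B\ge1$ and $\emptyset\ne\calL\subset\ZZ$. Suppose that every band $l\in\calL$ has
property $(t_l,B)$ with $t_l>0$, and that $S=\sum_{l\in\calL}t_l^{1/3}<\infty$. Then \eqref{bayes} holds with
$t=342\,BS^3$ for every finite $(f,g)$ such that $P_lf$ is deterministic for $l\notin\calL$.
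\end{lemma}

\pf{Lemma \ref{lem:transfer}}
First we rescale \eqref{star}. Let $\lam,\delta\in(0,1]$ and $\theta=\lam\sqrt\delta/4$. Apply \eqref{star} to
$(\theta f_0,\theta h/\lam,\theta g)$, use Assumption {\bf A} and multiply by $\lam/\theta^2$. This gives
\begin{equation}\label{scaled}
\EE\big[2\lan h,g-f_0\ran-\lam\|g-f_0\|^2\big]\le\frac{16\,t_l}{\lam\delta}\,\EE\pen(g)
+\frac B\lam\,G_h\Big(\frac{\delta}{4\sig_l^2}\Big).
\end{equation}

Let $Y_s=sQf+\sqrt\eps\,W_s$, $0\le s\le1$, where $W$ is a cylindrical Brownian motion. Let $m_s$ be the
conditional mean of $f$ given the path up to time $s$. The endpoint $Y_1$ is sufficient and plays the role of $y$.
Put
\[
r(s)=\EE\|f-m_s\|^2-\EE\|f-g\|^2,\qquad\Gamma_l(s)=\EE\|P_lm_s\|^2 .
\]
Since $m$ is a bounded martingale, $r$ is bounded and nonincreasing, each $\Gamma_l$ is nondecreasing, and
\begin{equation}\label{pyth}
r(s)-r(s')=\sum_{l\in\calL}\big[\Gamma_l(s')-\Gamma_l(s)\big],\qquad s\le s'.
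\end{equation}
Set $\lam_l=t_l^{1/3}/S$ and $h_l=P_l(f-m_s)$. As the $\lam_l$ sum to one,
\begin{equation}\label{split}
r(s)=\sum_{l\in\calL}\EE\big[2\lan h_l,g-m_s\ran-\lam_l\|g-m_s\|^2\big].
\end{equation}

Condition on the path up to time $s$. Then $(h_l,g)$ is finite and $h_l$ is centred, so \eqref{scaled} applies
with $f_0=m_s$. By \eqref{band}, the increment $Y_{s+\delta}-Y_s$ yields an observation of $h_l$ with independent
Gaussian noise of covariance at most $4\sig_l^2\delta^{-1}I$. Consequently, the conditional value of
$G_{h_l}(\delta/(4\sig_l^2))$ has expectation at most
\[
\EE\|P_l(m_{s+\delta}-m_s)\|^2=\Gamma_l(s+\delta)-\Gamma_l(s).
\]
Fix $u\in(0,1]$, and use $\delta_l=u\lam_l/(16B)$ in band $l$. Since $\sum_lt_l/\lam_l^2=S^3$, relations
\eqref{scaled} and \eqref{split} give, for $s\le3u/4$,
\[
r(s)\le\frac{256\,BS^3}{u}\,\EE\pen(g)+\sum_{l\in\calL}\frac B{\lam_l}\big[\Gamma_l(s+\delta_l)-\Gamma_l(s)\big].
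\]
The integral of the last bracket over $s\in[u/2,3u/4]$ is at most $\delta_l[\Gamma_l(u)-\Gamma_l(u/2)]$.
Averaging over this interval and using \eqref{pyth}, we obtain
\[
r(u)\le\frac{256\,BS^3}{u}\,\EE\pen(g)+\frac14\big[r(u/2)-r(u)\big].
\]
Hence the finite number $r^*=\sup_{0<u\le1}u\,r(u)$ satisfies $5r^*\le1024\,BS^3\,\EE\pen(g)+2r^*$.
Since $r(1)\le r^*$, the lemma follows. \hfill$\Box$

\pf{Theorem \ref{th:main}}
For $f_0\in\calH_1$ and a finite pair $(h,g)$ with $h\in\calB_l$, write $X=h/\sig_l$ and
\[
\Delta=2\lan h,g-f_0\ran-\|g-f_0\|^2-t\pen(g).
\]

\emph{Lower bounds.} Let $t>\calT_l$. By \eqref{band}, on the span of the values of $h$ the model is equivalent
to observing $h$ with Gaussian noise of covariance at least $2\sig_l^2I$. Therefore \eqref{bayes} with
$f=f_0+h$, together with \eqref{immse}, gives
\begin{equation}\label{nec}
\EE\Delta\le\EE\big\|\EE[h\mid y]\big\|^2\le G_h\big(1/(2\sig_l^2)\big)\le4\sig_l^2K(X).
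\end{equation}
Lemma~\ref{lem:two}(a) with $a=\Delta/(8\sig_l^2)$ now yields $\EE\exp\{\lan X,X'\ran-a-a'\}\ge1$.
For the uniform law on a configuration this is \eqref{energy}. Thus $V_l\le\calT_l\le\calT$.
Taking $a=0$ instead, we record for later use that
\begin{equation}\label{chi}
\EE\Delta\le\EE\big\|\EE[h\mid y]\big\|^2\le4\sig_l^2\log\EE\, e^{\lan X,X'\ran}.
\end{equation}
This part of the proof does not use Assumption {\bf A}.

\emph{Upper bounds.} Let $t>V_l$ and $b=\Delta/(8\sig_l^2)$. By repeating points and passing to a limit,
\eqref{energy} extends to arbitrary probability weights on a finite configuration. Take $a$ from
Lemma~\ref{lem:two}(b), and reweight the law of $(h,g)$ in proportion to $e^{b-a}$. We obtain
\[
1\le\frac{\EE\exp\{\lan X,X'\ran-a-a'\}}{(\EE\, e^{b-a})^2}\le e^{-2\,\EE(b-a)} .
\]
So $\EE b\le\EE a\le K(2X)/2$, and \eqref{KG} gives $\EE\Delta\le8\,G_h(4/\sig_l^2)$.
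That is, band $l$ has property $(t_l,8)$ for every $t_l>V_l$.

Now apply Lemmas~\ref{lem:transfer} and~\ref{lem:minimax}, noting that $8\cdot342<3000$. With $\calL=\{l\}$ they
give $\calT_l\le3000\,V_l$. With $\calL=\ZZ$, $t_l=V_l+\delta\,8^{-|l|}$ and $\delta\downarrow0$, they give the
upper bound in \eqref{main}. \hfill$\Box$

\medskip
The next consequence of Lemma~\ref{lem:two}(b) is our tool for checking \eqref{star}.

\begin{lemma}\label{lem:top}
Let $e_1,\dots,e_p$ be vectors of norm at most one, $1\le m\le p$, and
$u(x)=m^{-1}\max_{|J|=m}\sum_{j\in J}\lan x,e_j\ran^2$. For every finite $X$, with $K_2=K(2X)$,
\[
\EE\, u(X)\le2K_2+4\log\big(1+2\sqrt{pK_2/m}\,\big).
\]
\end{lemma}

\pf{Lemma \ref{lem:top}}
Take $a$ from Lemma~\ref{lem:two}(b) and expand the exponential:
\[
\sum_{k\ge0}\frac1{k!}\big\|\EE[e^{-a}X^{\otimes k}]\big\|^2\le1 .
\]
The term $k=0$ is $(\EE e^{-a})^2\ge1-K_2$. Hence $\EE e^{-a}\le1$ and, for $k\ge1$,
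\[
\big\|\EE[e^{-a}X^{\otimes2k}]\big\|\le\sqrt{(2k)!\,K_2}\le2^kk!\sqrt{K_2}.
\]
Let $S_J=\sum_{j\in J}e_j^{\otimes k}(e_j^{\otimes k})^T$, and let $S$ be this sum over all $j$. Let $A$ be
obtained from $S$ by truncating its eigenvalues at $m$, so that $\|A\|_F^2\le mp$. If $|J|=m$, then $S_J\le S$ and
$S_J\le mI$. With $\Pi$ the spectral projection of $S$ for the eigenvalues above $m$, it follows that
\[
S_J\le2\,\Pi S_J\Pi+2(I-\Pi)S_J(I-\Pi)\le2A .
\]
By convexity of the $k$-th power, $m\,u(x)^k\le2\lan x^{\otimes k},Ax^{\otimes k}\ran$. The Cauchy--Schwarz
inequality now gives $\EE[e^{-a}u(X)^k]\le2^kk!\,w$, where $w=2\sqrt{pK_2/m}$. Summing over $k$, we get
$\EE\, e^{u(X)/4-a}\le1+w$. Jensen's inequality and $2\,\EE a\le K_2$ finish the proof. \hfill$\Box$

\medskip
For sparse classes we also need to remove the centre $f_0$. Let {\bf A2} hold, $m=\min(2s,p)$, and
\begin{equation}\label{Nbound}
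\mathcal N(h)=\sup\{\lan h,v\ran:\ v\in F_m,\ \|v\|\le1\},\qquad\text{so that}\quad
\mathcal N(h)^2\le\kappa^{-2}\max_{|J|=m}\sum_{j\in J}\lan h,\ph_j\ran^2 .
\end{equation}
Let $g_0$ be a point of $F_s$ nearest to $f_0$. Then $\|g-g_0\|\le2\|g-f_0\|$ for $g\in F_s$. If $\EE h=0$, it
follows that
\begin{equation}\label{centre}
\EE\big[2\lan h,g-f_0\ran-\|g-f_0\|^2\big]\le\EE\big[2\lan h,g-g_0\ran-\tfrac14\|g-g_0\|^2\big]\le4\,\EE\,\mathcal N(h)^2 .
\end{equation}
Neither \eqref{Nbound} nor \eqref{centre} requires the dictionary to be normalized.

\pf{Theorem \ref{th:sharp}}
Take an orthonormal basis that consists of $e_1,\dots,e_L$ and of vectors $a_\tau$, $\tau\in\{-1,1\}^L$. Choose a
diagonal $Q$ such that $e_k\in\calB_{2k}$ and all $a_\tau\in\calB_{-L-2}$. Put $d_k=2^{-k/2}$, so that
$d_k^4\sig_{2k}^2=1$. Let $F$ be the union of the lines spanned by
\[
\ph_\tau=a_\tau+\sum_{k=1}^L\tau_kd_ke_k .
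\]
Then $\|\ph_\tau\|^2\le2$, and {\bf A2} holds with $s=\kappa=1$.

In band $-L-2$, direct inversion has risk at most $4\sig_{-L-2}^2\,2^L=1$, so $V_{-L-2}\le1$. In band $2k$, write
$\sig=\sig_{2k}$ and $X=h/\sig$. By \eqref{Nbound}, \eqref{centre} and Lemma~\ref{lem:top} with $p=m=1$, the
left-hand side of \eqref{star} is at most
\[
8d_k^2\sig^2\,\EE\|X\|^2\le8d_k^2\sig^2\big(2K_2+8\sqrt{K_2}\big)\le17\sig^2K_2+1024 .
\]
By \eqref{KG}, the band has property $(1024,34)$. Lemmas~\ref{lem:transfer} and~\ref{lem:minimax} give
$V_{2k}\le\calT_{2k}\le C$. The remaining bands are zero and have $V_l=0$.

Now let $f=\theta\sum_k\tau_kd_k^{-1}e_k$ with independent uniform signs, and let $g$ be the projection of $f$ on
the line of $\ph_\tau$. Then $\|f\|^2-\|f-g\|^2\ge L^2\theta^2/2$. The coordinates of $f$ are independent and are
observed separately. Applying the second inequality in \eqref{chi} to each of them, we get
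\[
\EE\big\|\EE[f\mid y]\big\|^2\le\sum_{k=1}^L4\sig_{2k}^2\log\cosh\Big(\frac{\theta^2}{d_k^2\sig_{2k}^2}\Big)\le2L\theta^4 .
\]
By \eqref{bayes}, $\Reg(F,1)\ge L^2\theta^2/2-2L\theta^4$. Take $\theta^2=L/8$. \hfill$\Box$

\pf{Theorem \ref{th:alg}}
Fix a round and a band, and condition on the earlier rounds. Put $R=\Reg(F,M\eps)\ge0$ and
$\Lambda(x)=\max_j\{2\lan x,v_j\ran-\|v_j\|^2\}$.

\emph{The semidefinite program.} The first two moments of laws on the unit ball are exactly the pairs $(b,A)$ with
$A\ge bb^T$ and $\Tr A\le1$, and finite laws suffice. Indeed, every chord through $b$ carries a two-point law with
mean $b$ and any prescribed variance up to $1-\|b\|^2$. Take the variance $\Tr(A-bb^T)$, and mix such laws along
the eigenvectors of $A-bb^T$ with weights proportional to the eigenvalues. Hence \eqref{sdp} maximizes
\[
\EE\Lambda(X)-4\|\EE X\|^2-4\|\EE XX^T\|_F^2
\]
over finite $X$ in the unit ball of $\calB_l$, and $b$, $A$ are the moments of a maximizer.
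Since $e^x\le1+x+x^2$ for $|x|\le1$, inequality \eqref{chi} at the noise level $M\eps$ gives $\omega_l^2\rho_l\le R$.

Mixing the maximizer with a small point mass at $x$ shows that $\Lambda(x)\le\rho_l+4q(x)$ for $\|x\|\le1$.
So each $D_j$ misses the unit ball. If it is nonempty, it lies in a half-space $\lan x,e\ran\ge1$ with $e\in U$.
Writing $\mu(x)=\max_{e\in U}\lan x,e\ran$, we conclude that, for all $x\in\calB_l$,
\begin{equation}\label{twofacts}
\Lambda(x)\le\mu(x)_+^2,\qquad\text{and}\qquad\Lambda(x)\le\rho_l+4q(x)\quad\text{if }\mu(x)<1 .
\end{equation}

\emph{One correction.} Let $x=LP_l(f-f_0)/\omega_l$. The vectors $z$ and $z'$ are independent and Gaussian, with
mean $x$ and covariance at most $\beta^2I$, where $\beta^2=4L^2(2T+1)/M$. We shall choose the constants so that
$\beta\le1$. Put
\[
\zeta=\max_{e\in U}|\lan z-x,e\ran|,\qquad\calG=\EE\big[2\lan x,\hat x_l\ran-\|\hat x_l\|^2\bigm|z\big],
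\]
with $\zeta=0$ if $U$ is empty. Then $\mu(x)\le\hat\mu+\zeta$. We claim that
\begin{equation}\label{gain}
\calG\ge\frac{\Lambda(x)-\rho_l}{16}-42\,\zeta^2\,\mathbf 1\{\zeta>1/8\}.
\end{equation}

Suppose that $\hat\mu\ge1/2$. Then $\calG\ge\hat\mu^2-2\hat\mu\zeta$ and $\Lambda(x)\le(\hat\mu+\zeta)^2$.
If $\zeta\le1/8$, then $\zeta\le\hat\mu/4$ and $\calG\ge\hat\mu^2/2\ge\Lambda(x)/16$. Otherwise
$\calG\ge\hat\mu^2/2-2\zeta^2\ge\Lambda(x)/16-3\zeta^2$.

Suppose that $\hat\mu<1/2$. Since $0\le A\le I$ and $\beta\le1$,
\[
\calG\ge\tfrac12\lan b,x\ran+\lan x,Ax\ran-\tfrac18\|b\|^2-\tfrac12\|Ax\|^2-\tfrac14\|A\|_F^2\ge q(x)/4 .
\]
If $\zeta\le1/8$, then $\mu(x)<1$ and \eqref{twofacts} gives \eqref{gain}. Otherwise $\Lambda(x)\le25\zeta^2$,
while $A\ge bb^T$ and $\Tr A\le1$ give $q(x)/4\ge-5/8\ge-40\zeta^2$. This proves \eqref{gain}.

By a union bound and the Cauchy--Schwarz inequality, the subtracted term in \eqref{gain} has expectation at most
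$\delta=252\,p\exp\{-1/(256\beta^2)\}$.

\emph{Iteration.} Let $g$ be a point of $F$ nearest to $f$, and let $r_k$ be the mean of
$\|f-f_0\|^2-\|f-g\|^2$ after $k$ rounds. Put $v=\eps\Tr(Q^*Q)^{-1}$. Then $r_0\le(2T+1)v$, and the $\omega_l^2$ of
the nonzero bands sum to at most $Mv$. A round decreases $\|f-f_0\|^2$ by the sum over bands of
$L^{-2}\omega_l^2(2\lan x,\hat x_l\ran-\|\hat x_l\|^2)$. Using the index of $g$ in each $\Lambda$, we see that the
sum over bands of $\omega_l^2\Lambda(x)$ is at least $L(\|f-f_0\|^2-\|f-g\|^2)$. Hence \eqref{gain} gives
\[
r_{k+1}-R\le\Big(1-\frac1{16L}\Big)(r_k-R)+\frac{\delta Mv}{L^2},
\]
and so $r_T\le R+[(2T+1)e^{-T/(16L)}+16\,\delta M]\,v$. Choosing first $C_1$ and then $C_2$ large enough makes
$\beta\le1$ and both terms in the bracket at most $\gamma/2$. \hfill$\Box$

\pf{Theorem \ref{th:rates}}
Replacing $(Q,\eps)$ by $(\nu^{1/\alpha}Q,\bar\eps)$, we may assume that $\nu=1$. Then
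$\|P_l\ph_j\|\le\min(1,2^{-\alpha l/2})$.

\emph{Two estimates.} Fix a band and a pair $(h,g)$ as in \eqref{star}. Write $\sig=\sig_l$, $X=h/\sig$ and
$K_2=K(2X)$. Given $d>0$ with $d\ge\max_j\|P_l\ph_j\|$, define $u$ as in Lemma~\ref{lem:top} with
$e_j=P_l\ph_j/d$. For every $\beta>0$,
\begin{equation}\label{logs}
\log\big(1+2\sqrt{pK_2/m}\,\big)\le\min\Big\{2\sqrt{pK_2/m},\ \ \log\big(1+2\sqrt{p\beta/m}\,\big)+\frac{K_2}{2\beta}\Big\}.
\end{equation}
Next, Talagrand's inequality \cite{talagrand} states that the squared quadratic transport distance from a law to
the standard Gaussian law is at most twice its relative entropy. Thus we can write
\begin{equation}\label{transport}
X+\xi=Z+D,\qquad\EE\|D\|^2\le2K_2,\qquad\EE\, u(Z)\le C\log(ep/m),
\end{equation}
where $Z$ is standard Gaussian and $\xi$ is independent of $(X,g)$. The last bound follows from
$e^{u(Z)/4}\le m^{-1}\sum_je^{\lan Z,e_j\ran^2/4}$.

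\emph{Proof of \eqref{fast}.} Take $m=\min(2s,p)$, $d^2=\min(1,2^{-\alpha l})$, $\beta=md^2$ and $x=pd^2$.
By \eqref{Nbound}, $\mathcal N^2\le\kappa^{-2}\beta u$ on $\calB_l$. We claim that
\[
\EE\,\mathcal N(X)^2\le C\kappa^{-2}\big[K_2+\beta\log(1+x)\big].
\]
For $\beta\le1$, this follows from Lemma~\ref{lem:top} and \eqref{logs}, using the first entry of the minimum if
$x\le1$ and the second otherwise. For $\beta>1$ we have $p/m<x$. Since $\mathcal N$ is a seminorm bounded by
$\|\cdot\|$, we have $\EE\,\mathcal N(X)^2\le\EE\,\mathcal N(X+\xi)^2\le2\,\EE\,\mathcal N(Z)^2+4K_2$, and the claim
follows from \eqref{transport}.

By \eqref{centre} and \eqref{KG}, band $l$ has property $(t_l,C\kappa^{-2})$ with
$t_l=C\kappa^{-2}\eps s\,2^ld^2\log(1+pd^2)$. For $l\ge0$,
\[
t_l=C\kappa^{-2}\eps s\,p^{1/\alpha-1}\,x^{1-1/\alpha}\log(1+x),\qquad x=p\,2^{-\alpha l}.
\]
Since $0<1/\alpha-1<1$, the function of $x$ on the right decays polynomially both at zero and at infinity. For
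$l<0$, we have $t_l\le C_\alpha\kappa^{-2}\eps s\,2^lp^{1/\alpha-1}$. Summing the cube roots and applying
Lemmas~\ref{lem:transfer} and~\ref{lem:minimax} proves \eqref{fast}.

\emph{Proof of \eqref{slow}.} Take $m=1$, $d=2^{-\alpha l/2}$, $\beta=d/\sig$ and $x=p\beta$. Denote the left-hand
side of \eqref{star} by $\sig^2H$. We claim that
\[
H\le CK_2+C\beta\,\phi(x),\qquad\phi(x)=\min\big\{x^{1/3},\sqrt{\log(2+x)}\big\}.
\]
Let $\beta\le1$. Since $\EE h=0$, Lemma~\ref{lem:top} gives
\[
H\le2\beta\sqrt{\EE u(X)}\le K_2+2\beta^2+4\beta\sqrt{\log\big(1+2\sqrt{pK_2}\,\big)} .
\]
By \eqref{logs} and Young's inequality, the last term is bounded both by $K_2+C\beta x^{1/3}$ and by
$K_2+C\beta\sqrt{\log(2+x)}$. Also $\beta\le C\phi(x)$, so the claim holds. Let $\beta>1$, so that $x>p$.
By \eqref{transport},
\[
\sig^2H=\EE\big[2\sig\lan Z+D,g-f_0\ran-\|g-f_0\|^2\big]\le2\sig d\sqrt{\EE u(Z)}+2\sig^2K_2,
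\]
and the claim holds again.

So band $l$ has property $(t_l,C)$ with
\[
t_l=C\sig d\,\phi(x)=C\,\eps^{\frac\alpha{1+\alpha}}\,p^{\frac{1-\alpha}{1+\alpha}}\,
x^{-\frac{1-\alpha}{1+\alpha}}\,\phi(x),\qquad x=p\,\eps^{-1/2}\,2^{-(1+\alpha)l/2}.
\]
As $0<(1-\alpha)/(1+\alpha)<1/3$, the cube roots are again dominated by two geometric series, and \eqref{slow}
follows.

\emph{Lower bounds.} In both examples, $\calH_1$ is an orthogonal sum of two spaces, on which $Q$ acts as $2I$ and
as $\lam I$ with $\lam\le1$. Let $e_1,\dots,e_N$ be an orthonormal basis of the second space, and put
$d^2=\lam^{2\alpha}/2$. Every vector $\sqrt{1-d^2}\,a\pm de_k$, with $a$ a unit vector of the first space, has norm
one and satisfies {\bf A1} with $\nu=1$. The band that contains the $e_k$ has
$\eps/(4\lam^2)<\sig^2\le\eps/(2\lam^2)$. Let $h$ be uniform on $\{\pm\sig e_k\}$. By \eqref{chi}, for every $f_0$
and every choice of $g=g(h)\in F$,
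\begin{equation}\label{low}
\Reg(F,\eps)\ge\EE\big[2\lan h,g-f_0\ran-\|g-f_0\|^2\big]-4\sig^2/N .
\end{equation}

For $F_s$, take $N=\lfloor p/s\rfloor$ and $d^2=32/p$. Let $\ph_j=\sqrt{1-d^2}\,a_j+de_{k(j)}$, where the $a_j$ are
orthonormal and $k(j)$ takes each value at least $s$ times. The Gram matrix is at least $I/2$. Let $f_0=0$. For
$h=\pm\sig e_k$, let $g$ be the projection of $h$ on the sum of $s$ functions $\ph_j$ with $k(j)=k$. The expectation
in \eqref{low} is at least $\sig^2sd^2/(1+sd^2)\ge16\sig^2s/p$, while $4/N\le8s/p$. Hence
\[
\Reg(F_s,\eps)\ge8\sig^2s/p\ge c\,\eps s\,p^{1/\alpha-1}.
\]

For $F_{\rm conv}$, take $N=\lfloor p/2\rfloor\ge8$ and $\lam^{1+\alpha}=4\sqrt{2\eps}/N\le1$. Then
$d=4\sqrt\eps/(N\lam)$, so $4\sqrt2\,\sig/N\le d\le8\sig/N\le\sig$. Let $f_0=\sqrt{1-d^2}\,a$, and let the dictionary
consist of the vectors $f_0\pm de_k$, with one of them repeated if $p$ is odd. Choose $g=f_0+dh/\sig$. The
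expectation in \eqref{low} equals $2\sig d-d^2\ge\sig d$. Hence
\[
\Reg(F_{\rm conv},\eps)\ge\sig^2/N\ge c\,\eps^{\frac\alpha{1+\alpha}}\,p^{\frac{1-\alpha}{1+\alpha}} .
\]
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{adp}
Abramovich, F., De Canditiis, D., Pensky, M. (2018)
Solution of linear ill-posed problems by model selection and aggregation.
{\it Electron. J. Statist.}, {\bf 12}, 1822--1841.

\bibitem{by}
B\"uhlmann, P., Yu, B. (2003)
Boosting with the $L_2$ loss: regression and classification.
{\it J. Amer. Statist. Assoc.}, {\bf 98}, 324--339.

\bibitem{cgpt}
Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B. (2002)
Oracle inequalities for inverse problems. {\it Ann. Statist.}, {\bf 30}, 843--874.

\bibitem{ds}
Dalalyan, A.S., Salmon, J. (2012)
Sharp oracle inequalities for aggregation of affine estimators. {\it Ann. Statist.}, {\bf 40}, 2327--2355.

\bibitem{donoho}
Donoho, D.L. (1995)
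Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition.
{\it Appl. Comput. Harmon. Anal.}, {\bf 2}, 101--126.

\bibitem{eldan}
Eldan, R. (2013)
Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
{\it Geom. Funct. Anal.}, {\bf 23}, 532--569.

\bibitem{gsv}
Guo, D., Shamai, S., Verd\'u, S. (2005)
Mutual information and minimum mean-square error in Gaussian channels.
{\it IEEE Trans. Inform. Theory}, {\bf 51}, 1261--1282.

\bibitem{is}
Ingster, Yu.I., Suslina, I.A. (2003)
{\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.

\bibitem{jn}
Juditsky, A., Nemirovski, A. (2018)
On polyhedral estimation of signals via indirect observations. \texttt{arXiv:1803.06446}

\bibitem{mnsz}
Mossel, E., Niles-Weed, J., Sun, N., Zadik, I. (2022)
A second moment proof of the spread lemma. \texttt{arXiv:2209.11347}

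\bibitem{mourtada}
Mourtada, J. (2023)
Universal coding, intrinsic volumes, and metric complexity. \texttt{arXiv:2303.07279}

\bibitem{neykov}
Neykov, M. (2023)
On the minimax rate of the Gaussian sequence model under bounded convex constraints.
{\it IEEE Trans. Inform. Theory}, {\bf 69}, 1244--1260.

\bibitem{pensky}
Pensky, M. (2016)
Solution of linear ill-posed problems using overcomplete dictionaries.
{\it Ann. Statist.}, {\bf 44}. \texttt{arXiv:1408.3386}

\bibitem{rst}
Rakhlin, A., Sridharan, K., Tsybakov, A.B. (2017)
Empirical entropy, minimax regret and minimax risk. {\it Bernoulli}, {\bf 23}, 789--824.

\bibitem{rt}
Rigollet, P., Tsybakov, A.B. (2011)
Exponential screening and optimal rates of sparse estimation. {\it Ann. Statist.}, {\bf 39}, 731--771.

\bibitem{talagrand}
Talagrand, M. (1996)
Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.}, {\bf 6}, 587--600.

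\bibitem{tsybakov}
Tsybakov, A.B. (2003)
Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}, 303--313. Springer, Berlin.

\end{thebibliography}
\end{document}
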